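\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\renewcommand{\thesection}{\Roman{section}}
\def\mR{\mathbb{R}}\def\mZ{\mathbb{Z}}\def\mU{\mathbb{U}}\def\mJ{\mathbb{J}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cM{\mathcal{M}}
\def\rT{\mathrm{T}}\def\rd{\mathrm{d}}\def\re{\mathrm{e}}
\def\bJ{\mathbf{J}}\def\bE{\mathbf{E}}\def\wh{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{\bf Finite Physical Realizability Criteria for Periodic Networks of Linear Quantum Stochastic Systems on Rectangular Lattice Fragments of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
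\maketitle

\begin{abstract}
We study translation invariant networks of linear quantum stochastic systems which exchange boson fields over a finite range on a lattice of any dimension. Physical realizability (PR) means here that the dynamic variables retain their canonical commutation relations and that each system commutes with its own outputs. We give an explicit finite set of matrix equations which is necessary and sufficient for PR of all sufficiently large rectangular fragments with periodic boundary conditions. This corrects the one-dimensional criterion of Vladimirov and Petersen, whose conditions turn out to be insufficient, lowers its size threshold to a sharp value, and extends it to the multidimensional case. If the commutation matrix of the output fields is nonsingular, then one sufficiently large fragment, for example a cube, decides the question, and PR forces the spectrum of the spatial modes to be independent of the wavenumber. Such a network is stable exactly when its building block is. Its steady-state correlations in vacuum fields then have finite range, and its mean square cost per site is a finite sum.
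\end{abstract}

\section{Introduction}

Periodic arrays of identical quantum systems, coupled through travelling fields, provide models for quantum metamaterials and for large coherent feedback networks. When the elements are open harmonic oscillators, an array is described by linear quantum stochastic differential equations (QSDEs) of the Hudson--Parthasarathy calculus \cite{HP,P}. The coefficients of these equations are constrained by the need to preserve commutation relations \cite{JNP}. For a large array, such constraints are useful only if they can be checked on one building block, at a cost which does not grow with the number of blocks.

Vladimirov and Petersen \cite{VP14} studied this problem under two requirements. The dynamic variables must retain their canonical commutation relations (CCRs), and each system must commute with the fields which it sends to its neighbours. Throughout the paper, \emph{physical realizability} (PR) refers to these two requirements. For a chain of systems of order $n$ with nearest neighbour coupling, \cite[Theorem~2]{VP14} lists matrix equations which are stated to be equivalent to PR of all rings of $N\geq\max(5,n+1)$ systems. The multidimensional version was left open there.

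The later works \cite{SVP1,SVP2} treat chains with direct Hamiltonian coupling. Lattices of any dimension are covered by \cite[Theorem~3.1]{VP22}, where every output has to commute with the dynamic variables at every site. That requirement suits fields which leave the network. It is too strong for the fields which connect the systems: if their commutation matrix is nonsingular, it excludes all interaction (see Section~\ref{sec:PR}). The problem posed in \cite{VP14} is therefore not covered by these results.

We first show that the equations of \cite[Theorem~2]{VP14}, although necessary, are not sufficient. They do not detect a signal which returns to its source by travelling around the ring. Our main result, Theorem~\ref{th:main}, is a finite necessary and sufficient condition for PR of all large rectangular fragments. It holds for every lattice dimension and every finite interaction range, without nondegeneracy assumptions. For the chain of \cite{VP14}, it replaces the threshold $\max(5,n+1)$ by $r+1$, where $r\leq n$ is the larger of the ranks of the two input matrices. In that setting the threshold is sharp, and the number of matrix powers involved is optimal up to a factor of four.

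More can be said when the output fields have a nonsingular commutation matrix, as is usually assumed for quantum fields. PR of a single sufficiently large fragment, such as a square of the kind used in \cite{VP14}, then implies PR of all large fragments. It also forces all the spatial modes to have the spectrum of an isolated block. In the language of periodic operators \cite{MA,SY}, all bands are flat. For the nearest neighbour chain, we obtain the sharp size of the test ring and an explicit description of the PR networks. Under the same nonsingularity assumption, the stability condition and the cost integral of \cite[Theorem~3]{VP14} reduce, for PR networks, to finite matrix computations.

Sections~\ref{sec:net} and \ref{sec:DFT} specify the network and its spatial Fourier representation. The general criterion is proved in Section~\ref{sec:PR}. Sections~\ref{sec:flat} and \ref{sec:chain} deal with nondegenerate fields on a lattice and on a chain, and Section~\ref{sec:cost} applies the results to mean square performance. Section~\ref{sec:sharp} shows by examples to what extent the bounds and assumptions are needed.

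\section{Lattice of linear quantum stochastic systems}\label{sec:net}

Let $\cD\subset\mZ^\nu\setminus\{0\}$ be a finite nonempty set of displacements, and let $\rho:=\max_{a\in\cD}\max_\alpha|a_\alpha|$ be the interaction range. The subscript $\alpha=1,\ldots,\nu$ always labels the coordinate axes. A vector $N=(N_1,\ldots,N_\nu)$ of positive integers specifies the rectangular fragment
$$
\Lambda_N:=\prod_{\alpha}\{0,\ldots,N_\alpha-1\}
$$
with $|N|:=N_1\cdots N_\nu$ sites. The system at a site $k$ has a vector $x_k$ of $n$ self-adjoint dynamic variables. For each $a\in\cD$, it has an input $u_k^a$ and an output $y_k^a$ of dimension $m_a$, which are stacked into vectors $u_k$ and $y_k$. The governing equations are
\begin{equation}\label{QSDE}
\rd x_k=Ax_k\rd t+B\rd w_k+E\rd u_k,\qquad
\rd y_k=Cx_k\rd t+D\rd w_k,\qquad
u_k^a=y_{k-a}^a .
\end{equation}
The boundary conditions are periodic, so that $k-a$ is reduced modulo $N$ entrywise. The matrices $A,B,C,D,E$ are real. The block rows of $C,D$ and the block columns of $E$ are denoted by $C_a,D_a,E_a$. The chain of \cite{VP14} is the case $\nu=1$, $\cD=\{\pm1\}$, for which we abbreviate the subscripts $\pm1$ to $\pm$.

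The external fields $w_k$ are quantum Wiener processes with the Ito table
$$
\rd w_j\rd w_k^{\rT}=\delta_{jk}\Omega\,\rd t,\qquad \Omega:=I+iJ\succcurlyeq0,
$$
where $J$ is real and antisymmetric. The commutation matrix of the output fields is
$$
\Delta:=DJD^{\rT},\qquad\text{with blocks}\quad\Delta_{ab}:=D_aJD_b^{\rT}.
$$
The output fields are called \emph{nondegenerate} if $\det\Delta\neq0$.

Let $\Theta$ be a real antisymmetric matrix of order $n$, and write $[\xi,\eta^{\rT}]$ for the matrix of commutators of the entries of $\xi$ and $\eta$. As in \cite{VP14}, we assume that $[x_j(0),x_k(0)^{\rT}]=2i\delta_{jk}\Theta$ and $[x_j(0),y_k(0)^{\rT}]=0$ for all $j,k$. The fragment $\Lambda_N$ is said to be PR if
\begin{equation}\label{CCR}
[x_j(t),x_k(t)^{\rT}]=2i\delta_{jk}\Theta,\qquad
[x_k(t),y_k(t)^{\rT}]=0,\qquad j,k\in\Lambda_N,\quad t\geq0 .
\end{equation}

\section{Spatial Fourier transforms}\label{sec:DFT}

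Let $\mU$ be the unit circle, and put $z^j:=z_1^{j_1}\cdots z_\nu^{j_\nu}$ for $z\in\mU^\nu$, $j\in\mZ^\nu$. Products of integer vectors are taken entrywise. The Fourier coefficient $f_j$ of a function $f$ on $\mU^\nu$ is the coefficient of $z^{-j}$. The average of a Laurent polynomial $f$ over the grid $\mU_N:=\{z\in\mU^\nu: z_\alpha^{N_\alpha}=1\text{ for all }\alpha\}$ is
\begin{equation}\label{alias}
\langle f\rangle_N:=\frac1{|N|}\sum_{z\in\mU_N}f(z)=\sum_{k\in\mZ^\nu}f_{kN}.
\end{equation}
We say that $f$ has \emph{degree at most} $q=(q_1,\ldots,q_\nu)$ if $f_j=0$ unless $|j_\alpha|\leq q_\alpha$ for all $\alpha$. A scalar bound applies to every coordinate. For such a polynomial, (\ref{alias}) has two standard consequences. If all $N_\alpha>q_\alpha$, then $\langle f\rangle_N=f_0$. If all $N_\alpha>2q_\alpha$ and $f$ vanishes on $\mU_N$, then $f=0$.

For $z\in\mU_N$, let $X_z:=\sum_{k\in\Lambda_N}z^{-k}x_k$, and define $Y_z,W_z$ in the same way. Then (\ref{QSDE}) becomes
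\begin{equation}\label{modes}
\rd X_z=\cA_zX_z\rd t+\cB_z\rd W_z,\qquad
\rd Y_z=CX_z\rd t+D\rd W_z,
\end{equation}
with $\rd W_z\rd W_v^\dagger=|N|\delta_{zv}\Omega\,\rd t$. Here, $\dagger$ is the transposed entrywise adjoint, and
$$
\cA_z:=A+EK_zC,\qquad\cB_z:=B+EK_zD,\qquad K_z:=\diag_{a\in\cD}(z^{-a}I_{m_a}).
$$
These matrices are defined on the whole torus $\mU^\nu$. The size thresholds below are expressed through the vector $r=(r_1,\ldots,r_\nu)$ with entries
\begin{equation}\label{r}
r_\alpha:=\max\Big(\sum_{a:\,a_\alpha>0}a_\alpha\rank E_a,\ \sum_{a:\,a_\alpha<0}|a_\alpha|\rank E_a\Big).
\end{equation}
For nearest neighbour interaction, $r_\alpha$ is the larger of the ranks of the two input matrices along the $\alpha$th axis, so that $r_\alpha\leq n$.

\begin{lem}\label{lem:deg}
For any complex $s$ and any constant matrices $M,M'$ of compatible dimensions, the Laurent polynomial $\adj(sI-\cA_z)(M+EK_zM')$ has degree at most $r$.
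\end{lem}
\begin{proof}
By Cramer's rule, each entry is the determinant of $sI-\cA_z$ with one column replaced by a column of $M+EK_zM'$. The resulting matrix has the form $M_0+\sum_a\zeta_aE_aM_a$, where $\zeta_a=z^{-a}$ and the matrices $M_0,M_a$ do not depend on $z$. Its determinant is a polynomial in the variables $\zeta_a$, of degree at most $\rank E_a$ in $\zeta_a$. The bound now follows from (\ref{r}).
\end{proof}

We will also need to express the vanishing of infinitely many Fourier coefficients through relations among boundedly many values of a function. A function on $\mU^\nu$ is called \emph{even} if it is invariant under each substitution $z_\alpha\mapsto1/z_\alpha$. For an integer $d\geq0$, let $V_d$ be the span of the functions $\zeta^k+\zeta^{-k}$, $1\leq k\leq d$, on $\mU$, with $V_0=\{0\}$. Let $\cM_d$ be the set of those linear combinations of at most $d+1$ point evaluations on $\mU$ which annihilate $V_d$. For a vector $q$ of nonnegative integers, put
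$$
\mJ(q):=\{j\in\mZ^\nu:\ \text{for each }\alpha,\text{ either }j_\alpha=0\text{ or }|j_\alpha|>q_\alpha\}.
$$
The next lemma uses the Boolean sum of projectors from blending interpolation \cite{G}. It will be applied to matrix-valued functions entrywise.

\begin{lem}\label{lem:blend}
For an even continuous function $F$ on $\mU^\nu$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $F_j=0$ for all $j\in\mJ(q)$;
\item[\rm(ii)] $(\mu_1\otimes\cdots\otimes\mu_\nu)F=0$ for all $\mu_1\in\cM_{q_1},\ldots,\mu_\nu\in\cM_{q_\nu}$.
\end{itemize}
For $\nu=1$, both mean that $F\in V_q$.
\end{lem}
\begin{proof}
Both properties hold if $F$ is a sum of $\nu$ continuous functions, the $\alpha$th of which belongs to $V_{q_\alpha}$ as a function of $z_\alpha$. It suffices to derive such a decomposition from each property. Suppose $\Pi_\alpha$ acts in the variable $z_\alpha$ as a projector onto $V_{q_\alpha}$, and
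\begin{equation}\label{Bool}
(I-\Pi_1)\cdots(I-\Pi_\nu)F=0 .
\end{equation}
Then telescoping gives the required decomposition $F=\sum_\alpha\Pi_\alpha\prod_{\beta<\alpha}(I-\Pi_\beta)F$.

Under (i), let $\Pi_\alpha$ act on even functions by retaining the harmonics with $0<|j_\alpha|\leq q_\alpha$. All Fourier coefficients of the left-hand side of (\ref{Bool}) then vanish.

Under (ii), choose $q_\alpha$ points of $\mU$ at which interpolation from $V_{q_\alpha}$ is uniquely solvable, and let $\Pi_\alpha$ be the interpolation operator. For every $\zeta\in\mU$, the functional $f\mapsto f(\zeta)-(\Pi_\alpha f)(\zeta)$ belongs to $\cM_{q_\alpha}$. Hence, (\ref{Bool}) holds at every point.
\end{proof}

\section{Physical realizability conditions}\label{sec:PR}

The commutators in (\ref{CCR}) are governed by the Laurent polynomials
$$
L_z:=\cA_z\Theta+\Theta\cA_z^*+\cB_zJ\cB_z^*,\qquad
G_z:=\Theta C^{\rT}+\cB_zJD^{\rT},\qquad
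Q_p(z):=\cA_z^pG_z
$$
on $\mU^\nu$. The polynomial $Q_p$ has degree at most $(p+1)\rho$. Its coefficients are found from
\begin{equation}\label{rec}
Q_{p+1,j}=AQ_{p,j}+\sum_{a\in\cD}E_aC_aQ_{p,j-a},
\end{equation}
starting with $Q_{0,0}=\Theta C^{\rT}+BJD^{\rT}$, $Q_{0,a}=E_aD_aJD^{\rT}$ for $a\in\cD$, and $Q_{0,j}=0$ otherwise. The Ito calculation in the following lemma is that of \cite[proof of Theorem~1]{VP14}, which builds on \cite{JNP}. The range of $p$ is different.

\begin{lem}\label{lem:fixed}
The fragment $\Lambda_N$ is PR if and only if $L_z=0$ on $\mU_N$ and $\langle Q_p\rangle_N=0$ for all $p\geq0$. It suffices to impose the latter condition for $p<n|N|$.
\end{lem}
\begin{proof}
Forward increments of the Wiener processes commute with adapted processes. The quantum Ito formula, applied to (\ref{modes}), therefore gives
\begin{align*}
\tfrac{\rd}{\rd t}[X_z,X_v^\dagger]&=\cA_z[X_z,X_v^\dagger]+[X_z,X_v^\dagger]\cA_v^*+2i|N|\delta_{zv}\cB_zJ\cB_z^*,\\
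\tfrac{\rd}{\rd t}[X_z,Y_v^\dagger]&=\cA_z[X_z,Y_v^\dagger]+[X_z,X_v^\dagger]C^{\rT}+2i|N|\delta_{zv}\cB_zJD^{\rT}.
\end{align*}
The first relation in (\ref{CCR}) says that $[X_z,X_v^\dagger]$ keeps its initial value $2i|N|\delta_{zv}\Theta$. By the first equation, this happens exactly when $L_z=0$ on $\mU_N$. In that case, solving the second equation with zero initial condition and inverting the Fourier transform yields
\begin{equation}\label{xy}
[x_j(t),y_k(t)^{\rT}]=2i\int_0^t\big\langle z^{j-k}\re^{\tau\cA_z}G_z\big\rangle_N\,\rd\tau .
\end{equation}
For $j=k$, this entire function of $t$ vanishes if and only if all $\langle Q_p\rangle_N$ do. Finally, the monic polynomial $\prod_{z\in\mU_N}\det(sI-\cA_z)$ annihilates every $\cA_z$ with $z\in\mU_N$. It provides a linear recurrence of order $n|N|$ for the sequence $\langle Q_p\rangle_N$.
\end{proof}

If (\ref{xy}) were required to vanish for all pairs $j,k$, as in \cite{VP22}, then $G_z$ would vanish on $\mU_N$. For $\min_\alpha N_\alpha>2\rho$, this gives $E_aD_aJD^{\rT}=0$ for all $a$, and hence $E=0$ for nondegenerate fields. Interacting networks with such fields can thus satisfy (\ref{CCR}) only because it restricts the second commutator to a single site.

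Part of the PR conditions is expressed by the equations
\begin{align}
\label{PR1}\Theta C^{\rT}+BJD^{\rT}&=0,\\
\label{PR2}\delta_{j0}(A\Theta+\Theta A^{\rT}+BJB^{\rT})+\sum_{a,b\in\cD:\ a-b=j}E_a\Delta_{ab}E_b^{\rT}&=0,\qquad j\in\cD-\cD .
\end{align}

\begin{lem}\label{lem:static}
If a fragment with $\min_\alpha N_\alpha>4\rho$ is PR, then (\ref{PR1}), (\ref{PR2}) hold. In turn, these equations imply that $L_z=0$ and $G_z=EK_z\Delta$ on $\mU^\nu$.
\end{lem}
\begin{proof}
Expansion of the definitions gives $G_z=Q_{0,0}+EK_z\Delta$ and
$$
L_z=A\Theta+\Theta A^{\rT}+BJB^{\rT}+Q_{0,0}K_z^*E^{\rT}-EK_zQ_{0,0}^{\rT}+EK_z\Delta K_z^*E^{\rT}.
$$
Equation (\ref{PR1}) says that $Q_{0,0}=0$. When it holds, the left-hand sides of (\ref{PR2}) are the coefficients of $L_z$, which proves the second assertion. For the first, note that $G_z$ and $L_z$ have degrees at most $\rho$ and $2\rho$. Lemma~\ref{lem:fixed} then gives $Q_{0,0}=\langle Q_0\rangle_N=0$ and $L_z\equiv0$.
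\end{proof}

For the chain, the conditions of \cite[Theorem~2]{VP14} amount to (\ref{PR1}), (\ref{PR2}) and
\begin{equation}\label{old}
Q_{p,0}=0,\qquad p=1,\ldots,n-1 .
\end{equation}
They come from truncating the averages in Lemma~\ref{lem:fixed} at $p=n-1$ by the Cayley--Hamilton theorem. However, the characteristic polynomial of $\cA_z$ generally depends on $z$, and its coefficients cannot be taken out of the average. The following example shows that the sufficiency assertions of \cite[Theorems~1 and 2]{VP14} do fail. We write $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\begin{ex}\label{ex:counter}
Consider the chain with $n=m_\pm=2$, $\Theta=\bJ$, $J=I_2\otimes\bJ$, $D=I_4$ and
$$
A=-\tfrac52I_2,\qquad B=\begin{bmatrix}-2I_2&0\end{bmatrix},\qquad C_+=2I_2,\qquad E_+=I_2,\qquad C_-=E_-=0 .
$$
Equation (\ref{PR1}) holds, and the only nontrivial equation in (\ref{PR2}) reads $-5\bJ+4\bJ+\bJ=0$. The polynomials $Q_p(z)=z^{-1}(2z^{-1}-\frac52)^p\begin{bmatrix}\bJ&0\end{bmatrix}$ have no constant terms, so (\ref{old}) holds as well. Nevertheless,
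$$
\langle Q_{N-1}\rangle_N=2^{N-1}\begin{bmatrix}\bJ&0\end{bmatrix}\neq0 ,
$$
and no ring of any size is PR. In this example, the fields are nondegenerate and every $\cA_z$ is Hurwitz.
\end{ex}

The next theorem supplies a complete set of equations. Its bounds involve only the order $n$ and the vector $r$ in (\ref{r}).

\begin{thm}\label{th:main}
Let $P:=2^\nu n\prod_{\alpha}(r_\alpha+1)$. For any network (\ref{QSDE}), the following are equivalent:
\begin{itemize}
\item[\rm(a)] there is an integer $\ell$ such that every rectangular fragment with $\min_\alpha N_\alpha>\ell$ is PR;
\item[\rm(b)] every rectangular fragment with $N_\alpha>r_\alpha$ for all $\alpha$ is PR;
\item[\rm(c)] equations (\ref{PR1}), (\ref{PR2}) hold, and the matrices (\ref{rec}) satisfy
\begin{equation}\label{PR3}
\sum_{\epsilon\in\{\pm1\}^\nu}Q_{p,\epsilon j}=0,\qquad 0\leq p<P,\quad j\in\mJ(r).
\end{equation}
\end{itemize}
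Only the finitely many indices with $0\leq j_\alpha\leq(p+1)\rho$ need to be checked in (\ref{PR3}).
\end{thm}
\begin{proof}
The last assertion follows from symmetry and the degree bound for $Q_p$. Put $z^{[\epsilon]}:=(z_1^{\epsilon_1},\ldots,z_\nu^{\epsilon_\nu})$, and consider the even polynomials
$$
\wh Q_p(z):=2^{-\nu}\sum_{\epsilon\in\{\pm1\}^\nu}Q_p(z^{[\epsilon]}).
$$
The left-hand side of (\ref{PR3}) is $2^\nu\wh Q_{p,j}$. Since the grid $\mU_N$ is invariant under $z\mapsto z^{[\epsilon]}$,
\begin{equation}\label{sym}
\langle Q_p\rangle_N=\sum_{k\in\mZ^\nu}\wh Q_{p,kN}.
\end{equation}
The implication (b)$\Rightarrow$(a) is immediate.

(c)$\Rightarrow$(b). Fix $\mu=\mu_1\otimes\cdots\otimes\mu_\nu$ with $\mu_\alpha\in\cM_{r_\alpha}$. Then
$$
\mu\wh Q_p=\sum_{z\in Z}\gamma_z\cA_z^pG_z ,
$$
where the set $Z\subset\mU^\nu$ has at most $2^\nu\prod_\alpha(r_\alpha+1)$ points, and neither $Z$ nor the scalars $\gamma_z$ depend on $p$. The monic polynomial $\prod_{z\in Z}\det(sI-\cA_z)$ has degree at most $P$ and annihilates every $\cA_z$ with $z\in Z$. The sequence $\mu\wh Q_p$ therefore obeys a linear recurrence of order at most $P$. Its first $P$ terms vanish by (\ref{PR3}) and Lemma~\ref{lem:blend}, and hence so do all the others. As $\mu$ was arbitrary, Lemma~\ref{lem:blend} gives $\wh Q_{p,j}=0$ for all $p\geq0$ and $j\in\mJ(r)$. If all $N_\alpha>r_\alpha$, then every index $kN$ in (\ref{sym}) belongs to $\mJ(r)$. Lemmas~\ref{lem:fixed} and \ref{lem:static} now yield (b).

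(a)$\Rightarrow$(c). Lemma~\ref{lem:static} gives (\ref{PR1}), (\ref{PR2}). We may assume that $\ell\geq\max_\alpha r_\alpha$. Our first step is to show that
\begin{equation}\label{claim}
\wh Q_{p,j}=0,\qquad p\geq0,\quad j\in\mJ(\ell,\ldots,\ell).
\end{equation}
Suppose this fails for some $p$. The offending indices form a finite set which is invariant under sign changes. Among those with the fewest nonzero entries, choose $j$ with nonnegative entries and with the largest $\sum_\alpha|j_\alpha|$. Put $N_\alpha:=j_\alpha$ if $j_\alpha>0$, and take $N_\alpha>\max(\ell,(p+1)\rho)$ otherwise. This fragment is PR by (a). Consider a nonzero term in (\ref{sym}), whose index $kN$ is again an offending one. The degree bound forces $k_\alpha=0$ wherever $j_\alpha=0$. Minimality of the number of nonzero entries forces all the other $k_\alpha$ to be nonzero, and maximality of the sum forces them to be $\pm1$. Thus $\langle Q_p\rangle_N$ is a positive multiple of $\wh Q_{p,j}\neq0$. This contradicts Lemma~\ref{lem:fixed} and proves (\ref{claim}).

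It remains to lower $(\ell,\ldots,\ell)$ to $r$. Fix $s$ so large that $|s|>\|\cA_z\|$ and $|s^{-n}\det(sI-\cA_z)-1|<1$ on $\mU^\nu$, and put
\begin{equation}\label{H}
H(z):=\sum_{p\geq0}s^{-p-1}\wh Q_p(z)=2^{-\nu}\sum_\epsilon(sI-\cA_{z^{[\epsilon]}})^{-1}G_{z^{[\epsilon]}} .
\end{equation}
The series converges uniformly on $\mU^\nu$. Fix all the variables except $z_\alpha$ on the unit circle. Each determinant $\det(sI-\cA_{z^{[\epsilon]}})$ is then a Laurent polynomial in $z_\alpha$. Its constant term is its mean over $\mU$, which is nonzero by the choice of $s$. Its reciprocal is therefore bounded as $z_\alpha\to\infty$. By Lemma~\ref{lem:deg}, $H$ extends to a rational function of $z_\alpha$ with
\begin{equation}\label{growth}
H(z)=O(|z_\alpha|^{r_\alpha}),\qquad z_\alpha\to\infty .
\end{equation}

Now suppose $H$ has the properties of Lemma~\ref{lem:blend} for some vector $q$. Fix $\alpha$, and apply arbitrary functionals $\mu_\beta\in\cM_{q_\beta}$ in all the variables $z_\beta$ with $\beta\neq\alpha$. The result is an even function $\varphi(z_\alpha)$ annihilated by $\cM_{q_\alpha}$, so its entries belong to $V_{q_\alpha}$. Since the functionals are finite combinations of point evaluations, $\varphi$ is rational and inherits the bound (\ref{growth}). Its entries therefore belong to $V_{r_\alpha}$ and are annihilated by $\cM_{r_\alpha}$. Hence, $H$ has the properties of Lemma~\ref{lem:blend} with $q_\alpha$ replaced by $r_\alpha$.

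Starting from (\ref{claim}) and treating $\alpha=1,\ldots,\nu$ in turn, we obtain $\sum_ps^{-p-1}\wh Q_{p,j}=0$ for all $j\in\mJ(r)$. This holds for every large $s$, so each coefficient $\wh Q_{p,j}$ vanishes, which proves (\ref{PR3}).
\end{proof}

For the nearest neighbour chain, $r=\max(\rank E_+,\rank E_-)\leq n$, so PR of all rings with $N\geq\max(5,n+1)$ follows from (b) and implies (a). Thus the correct form of \cite[Theorem~2]{VP14} is obtained by replacing (\ref{old}) with
$$
Q_{p,0}=0,\qquad Q_{p,j}+Q_{p,-j}=0\quad(r<j\leq p+1),\qquad 0\leq p<2n(r+1).
$$
The resulting conditions secure PR for every $N\geq r+1$. For fixed channel dimensions, this threshold stays bounded as the order $n$ grows.

\section{Nondegenerate fields and absence of dispersion}\label{sec:flat}

For nondegenerate fields, the criterion can be shortened. The equations (\ref{PR1})--(\ref{old}) then lack exactly one polynomial identity, and it suffices to test one fragment.

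\begin{thm}\label{th:flat}
Suppose $\det\Delta\neq0$. Then the properties {\rm(a)--(c)} of Theorem~\ref{th:main} are also equivalent to each of the following:
\begin{itemize}
\item[\rm(d)] at least one fragment with $\min_\alpha N_\alpha>4n\rho$ is PR;
\item[\rm(e)] equations (\ref{PR1}), (\ref{PR2}), (\ref{old}) hold, and
\begin{equation}\label{flat}
\det(sI-\cA_z)=\det(sI-A)\qquad\text{identically in }s\text{ and }z .
\end{equation}
\end{itemize}
In this case, $\re^{t\cA_z}\cB_z$ has degree at most $r$ for every $t$.
\end{thm}
\begin{proof}
Denote the two sides of (\ref{flat}) by $\chi_z(s)$ and $\chi(s)$. Clearly, (a) implies (d).

(d)$\Rightarrow$(e). Lemma~\ref{lem:static} gives (\ref{PR1}), (\ref{PR2}) and $G_z=EK_z\Delta$. For $p<n$, the degree of $Q_p$ is at most $n\rho$, so $Q_{p,0}=\langle Q_p\rangle_N=0$, which is (\ref{old}). Since $\Delta$ is nonsingular, Lemma~\ref{lem:fixed} yields $\langle\cA_z^pEK_z\rangle_N=0$ for all $p$. By averaging the identity $\cA_z^{p+1}=\cA_z^pA+\cA_z^pEK_zC$, we obtain inductively
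$$
\langle\cA_z^p\rangle_N=A^p,\qquad p\geq0 .
$$
Taking traces and using Newton's identities gives
\begin{equation}\label{prod}
\prod_{z\in\mU_N}\chi_z(s)=\chi(s)^{|N|}.
\end{equation}
For $z\in\mU_N$, every eigenvalue of $\cA_z$ is thus a root of $\chi$, and consequently
\begin{equation}\label{trace}
\Tr\big(\cA_z^p\chi(\cA_z)\big)=0,\qquad p=0,\ldots,n-1 .
\end{equation}
These traces have degree at most $(2n-1)\rho$, so (\ref{trace}) extends from the grid to all of $\mU^\nu$. For any $z\in\mU^\nu$, let $\lambda_1,\ldots,\lambda_h$ be the distinct eigenvalues of $\cA_z$, with multiplicities $n_1,\ldots,n_h$. Then (\ref{trace}) reads $\sum_ln_l\chi(\lambda_l)\lambda_l^p=0$. Since $h\leq n$ and the Vandermonde matrix is nonsingular, all $\chi(\lambda_l)$ vanish. The continuous map $z\mapsto\chi_z$ therefore takes finitely many values, and it is constant because the torus is connected. By (\ref{prod}), this constant is $\chi$.

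(e)$\Rightarrow$(b). By (\ref{flat}) and Lemma~\ref{lem:deg}, the function
$$
\sum_{p\geq0}s^{-p-1}\cA_z^p(M+EK_zM')=\frac{\adj(sI-\cA_z)(M+EK_zM')}{\chi(s)}
$$
has degree at most $r$ for all large $s$. Hence, so does each $\cA_z^p(M+EK_zM')$. This applies to $\cA_z^p\cB_z$, which proves the last assertion of the theorem. It also applies to $Q_p$, so that $\langle Q_p\rangle_N=Q_{p,0}$ whenever all $N_\alpha>r_\alpha$. The identity $\chi(\cA_z)=0$ now has constant coefficients and gives a recurrence of order $n$ for $Q_{p,0}$. By (\ref{PR1}) and (\ref{old}), the whole sequence vanishes. Lemmas~\ref{lem:fixed} and \ref{lem:static} complete the proof.
\end{proof}

\section{One-dimensional chain with nondegenerate fields}\label{sec:chain}

For the nearest neighbour chain, the test ring can be made smaller, and the PR networks admit an explicit description. The proof uses the matrix-geometric form of the inverse of a block tridiagonal Toeplitz operator, familiar from quasi-birth-and-death processes \cite{N}.

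\begin{thm}\label{th:chain}
Suppose $\nu=1$, $\cD=\{\pm1\}$ and $\det\Delta\neq0$, and fix any $N\geq\max(5,r+1)$. The ring of $N$ systems is PR if and only if (\ref{PR1}), (\ref{PR2}) hold and, for both choices of sign,
\begin{align}
\label{refl}E_\mp C_\mp A^pE_\pm&=0,\qquad p=0,\ldots,n-1,\\
\label{nil}\big(E_\pm C_\pm(sI-A)^{-1}\big)^rE_\pm&=0\qquad\text{identically in }s .
\end{align}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:static}, we may assume (\ref{PR1}), (\ref{PR2}). For large $s$, put
$$
R:=(sI-A)^{-1},\qquad\Phi_\pm:=RE_\pm C_\pm,\qquad\Psi_z:=I-z^{-1}\Phi_+-z\Phi_- ,
$$
so that $(sI-\cA_z)^{-1}=\Psi_z^{-1}R$. Since $\Delta$ is nonsingular, Lemma~\ref{lem:fixed} shows that the ring is PR if and only if
\begin{equation}\label{ring}
\langle z^{\mp1}\Psi_z^{-1}\rangle_N\,RE_\pm=0
\end{equation}
for all large $s$. Also, (\ref{refl}), (\ref{nil}) are equivalent to the identities
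\begin{equation}\label{two}
\Phi_\mp RE_\pm=0,\qquad\Phi_\pm^rRE_\pm=0 .
\end{equation}
If (\ref{two}) holds, then $\Phi_\mp\Phi_\pm=0$, and multiplication by $\Psi_z$ verifies that
$$
z^{\mp1}\Psi_z^{-1}RE_\pm=\sum_{k=1}^rz^{\mp k}\Phi_\pm^{k-1}RE_\pm .
$$
This gives (\ref{ring}), because $N>r$.

Conversely, assume (\ref{ring}). Since $\Phi_\pm=O(1/s)$, the contraction principle provides, for large $s$, solutions $T_\pm=O(1/s)$ of the equations
\begin{equation}\label{T}
T_\pm=\Phi_\pm+\Phi_\mp T_\pm^2,\qquad\text{that is,}\qquad\Phi_\pm=(I-\Phi_\mp T_\pm)T_\pm .
\end{equation}
Put $\Gamma:=(I-\Phi_+T_--\Phi_-T_+)^{-1}$. Then
\begin{equation}\label{geom}
\Psi_z^{-1}=\Big(I+\sum_{k\geq1}(z^{-k}T_+^k+z^kT_-^k)\Big)\Gamma,\qquad
\Gamma\Phi_\pm(I-T_\mp T_\pm)=T_\pm .
\end{equation}
Both identities follow from (\ref{T}) upon left multiplication by $\Psi_z$ and $\Gamma^{-1}$, respectively. Let $f(\lambda):=\lambda/(1-\lambda^N)$. By (\ref{alias}) and the first identity in (\ref{geom}), condition (\ref{ring}) becomes
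\begin{equation}\label{f1}
\big(T_\pm^{N-2}f(T_\pm)+f(T_\mp)\big)\Gamma RE_\pm=0 .
\end{equation}
Right multiplication by $C_\pm(I-T_\mp T_\pm)$ and the second identity give
\begin{equation}\label{f2}
\big(T_\pm^{N-2}f(T_\pm)+f(T_\mp)\big)T_\pm=0 .
\end{equation}

We claim that $T_\pm$ are nilpotent. Suppose $T_+v=\lambda v$ with $\lambda\neq0$ and $v\neq0$. Then (\ref{f2}) gives $f(T_-)v=-\lambda^{N-2}f(\lambda)v$. The function $f$ has an analytic inverse near the origin, so, for large $s$, the matrix $T_-$ is a power series in $f(T_-)$. Hence, $T_-v=\lambda'v$, where $f(\lambda')=-\lambda^{N-2}f(\lambda)\neq0$. The other equation in (\ref{f2}), applied to $v$, gives $f(\lambda)=-(\lambda')^{N-2}f(\lambda')$. It follows that $(\lambda\lambda')^{N-2}=1$, which is impossible since $|\lambda|,|\lambda'|<1$. The argument for $T_-$ is symmetric.

By (\ref{T}), $\rank T_\pm=\rank\Phi_\pm\leq r$. Nilpotency then gives $T_\pm^{r+1}=0$, and so $T_\pm^N=0$. Now (\ref{f2}) reduces to $T_\mp T_\pm=0$. In view of (\ref{T}), this implies $\Phi_\mp T_\pm=0$, whence $T_\pm=\Phi_\pm$ and $\Gamma=I$. The nilpotent matrix $\Phi_\pm$ maps the range of $RE_\pm$, of dimension at most $r$, into itself. This proves the second identity in (\ref{two}). Since $N-1\geq r$, the first one follows from (\ref{f1}).
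\end{proof}

Condition (\ref{refl}) excludes backscattering: the response of a block to a signal from a neighbour has no effect on that neighbour. Condition (\ref{nil}) says that a transmitted signal affects at most $r$ consecutive blocks. It is the second condition which fails in Example~\ref{ex:counter}.

\section{Mean square performance with Toeplitz weights}\label{sec:cost}

Let the external fields be in the vacuum state, and let the initial dynamic variables have finite second moments. Following \cite{VP14}, consider the cost
$$
\cE_N(t):=\bE\sum_{j,k\in\Lambda_N}x_j(t)^{\rT}\sigma_{j-k}x_k(t),
$$
where $\sigma_j=\sigma_{-j}^{\rT}\in\mR^{n\times n}$ and the differences $j-k$ are taken in $\mZ^\nu$. In \cite[Theorem~3]{VP14}, its limit per site is expressed as an integral, under the assumptions that the weights are absolutely summable and every $\cA_z$ is Hurwitz. For PR networks with nondegenerate fields, Theorem~\ref{th:flat} simplifies both the assumptions and the answer.

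\begin{thm}\label{th:cost}
Suppose $\det\Delta\neq0$ and the equivalent conditions {\rm(a)--(e)} hold. Then all the matrices $\cA_z$ are Hurwitz if and only if $A$ is. In that case, the solution of the Lyapunov equation
\begin{equation}\label{ALE}
\cA_zS(z)+S(z)\cA_z^*+\cB_z\Omega\cB_z^*=0,\qquad z\in\mU^\nu,
\end{equation}
is a Laurent polynomial $S(z)=\sum_lz^{-l}S_l$ of degree at most $2r$. On every fragment,
\begin{equation}\label{cov}
\lim_{t\to+\infty}\bE\big(x_j(t)x_k(t)^{\rT}\big)=\sum_{l\equiv j-k\ (\mathrm{mod}\ N)}S_l ,
\end{equation}
and, for any bounded sequence of weights,
\begin{equation}\label{cost}
\frac1{|N|}\lim_{t\to+\infty}\cE_N(t)=\sum_{l:\ |l_\alpha|\leq2r_\alpha}\Tr(\sigma_l^{\rT}S_l)+O\Big(\frac1{\min_\alpha N_\alpha}\Big).
\end{equation}
\end{thm}
\begin{proof}
The first assertion follows from (\ref{flat}). If $A$ is Hurwitz, then
$$
S(z)=\int_0^{+\infty}(\re^{t\cA_z}\cB_z)\,\Omega\,(\re^{t\cA_z}\cB_z)^*\,\rd t .
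$$
By Theorem~\ref{th:flat}, the integrand lies in the finite-dimensional space of Laurent polynomials of degree at most $2r$, and hence so does $S$. As in \cite{VP14}, the Ito formula shows that $M_{zv}:=\bE(X_zX_v^\dagger)$ satisfies
$$
\dot M_{zv}=\cA_zM_{zv}+M_{zv}\cA_v^*+|N|\delta_{zv}\cB_z\Omega\cB_z^* .
$$
Thus $M_{zv}\to|N|\delta_{zv}S(z)$. By Fourier inversion, the left-hand side of (\ref{cov}) equals $\langle z^{j-k}S(z)\rangle_N$, and (\ref{alias}) proves (\ref{cov}).

Let $j(k,l)\in\Lambda_N$ be the residue of $k+l$ modulo $N$. Then (\ref{cov}) gives
$$
\lim_{t\to+\infty}\cE_N(t)=\sum_l\sum_{k\in\Lambda_N}\Tr\big(\sigma_{j(k,l)-k}^{\rT}S_l\big).
$$
For each of the finitely many $l$ with $S_l\neq0$, we have $j(k,l)-k=l$ except on a fraction at most $\sum_\alpha2r_\alpha/N_\alpha$ of the sites $k$. Boundedness of the weights now yields (\ref{cost}).
\end{proof}

By (\ref{cov}), two systems are uncorrelated in the steady state if their cyclic distance along some axis $\alpha$ exceeds $2r_\alpha$. No integration is needed to evaluate (\ref{cost}). Its coefficients are given exactly by $S_l=\langle z^lS(z)\rangle_{N'}$ with $N'_\alpha=4r_\alpha+1$, which requires $\prod_\alpha(4r_\alpha+1)$ Lyapunov equations of order $n$.

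\section{Sharpness of the bounds and assumptions}\label{sec:sharp}

The examples below specify only $A,C,E$ and an antisymmetric matrix $\Delta$. The other matrices are obtained by adding noise channels, an idea taken from \cite{JNP}. For any antisymmetric $\Theta$, put
$$
\Xi:=\begin{bmatrix}-A\Theta-\Theta A^{\rT}-\sum_aE_a\Delta_{aa}E_a^{\rT}&-\Theta C^{\rT}\\-C\Theta&\Delta\end{bmatrix},\qquad
\begin{bmatrix}B\\D\end{bmatrix}:=\begin{bmatrix}I&-\tfrac12\Xi\end{bmatrix},\qquad J:=\bJ\otimes I .
$$
Since $\Xi$ is antisymmetric, $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]J\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]^{\rT}=\Xi$. This secures $DJD^{\rT}=\Delta$, equation (\ref{PR1}), and equation (\ref{PR2}) for $j=0$. In all the examples except Example~\ref{ex:four}, $E_a\Delta_{ab}E_b^{\rT}=0$ for $a\neq b$, so the rest of (\ref{PR2}) also holds. We denote the standard basis of $\mR^n$ by $e_1,\ldots,e_n$. Examples~\ref{ex:size}--\ref{ex:odd} concern the nearest neighbour chain.

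\begin{ex}[the threshold $r+1$]\label{ex:size}
Let $1\leq r\leq n$ and $m_\pm=2n$. Take $\Delta=I_{2n}\otimes\bJ$, $A=-I$, $E_-=0$, $C_-=0$ and $E_+=[e_1,\ldots,e_r,0,\ldots,0]$. Choose $C_+$ so that $E_+C_+=\sum_{l<r}e_{l+1}e_l^{\rT}$. Then every $Q_p$ involves only $z^{-1},\ldots,z^{-r}$, so all rings with $N>r$ are PR. The ring with $N=r$ is not, because $\langle Q_{r-1}\rangle_r=(E_+C_+)^{r-1}E_+D_+JD^{\rT}\neq0$. Thus the threshold in (b) cannot be lowered, even for stable chains with nondegenerate fields. The example also shows that Theorems~\ref{th:flat}--\ref{th:cost} apply to networks with nonzero interaction.
\end{ex}

\begin{ex}[the constant $5$ in Theorem~\ref{th:chain}]\label{ex:four}
Take $m_\pm=1$, $\Delta=\bJ$, $A=-I$, $C=0$ and $E_\pm=e_1$. Then $L_z=(z^{-2}-z^2)e_1e_1^{\rT}$, and $Q_p$ involves only $z^{\pm1}$. The ring with $N=4$ is PR, but no larger ring is.
\end{ex}

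\begin{ex}[the number of powers]\label{ex:powers}
Let $1\leq r\leq n$. Take $A=\sum_{l<n}e_{l+1}e_l^{\rT}$, $E_-=0$ and $E_+=[e_1,\ldots,e_r,0]$. Let the first row of $C_+$ be $e_n^{\rT}$, with all other rows of $C$ zero. Let the only nonzero entries of $\Delta$ be $1$ and $-1$ in the positions $(1,r+1)$ and $(r+1,1)$ of $\Delta_{++}$. The only nonzero column of $Q_p(z)$ is then
$$
z^{-1-\lfloor p/n\rfloor}\,e_{1+(p\bmod n)} .
$$
Equations (\ref{PR3}) hold for $p<nr$ and fail for $p=nr$. Hence, the number $P=2n(r+1)\leq4nr$ cannot be replaced by $nr$.
\end{ex}

\begin{ex}[degenerate fields]\label{ex:odd}
Let $\theta=\pm1$, $m_+=2$, $m_-=1$, $A=0$ and
$$
E=[e_1,0,e_1],\qquad C=[e_1,0,\theta e_1]^{\rT},\qquad
\Delta=\begin{bmatrix}0&1&0\\-1&0&\theta\\0&-\theta&0\end{bmatrix}.
$$
Then $\cA_z=(z^{-1}+\theta z)e_1e_1^{\rT}$. The only nonzero column of $Q_p$ is $(z^{-1}+\theta z)^p(z^{-1}-\theta z)e_1$, which changes sign under $z\mapsto\theta/z$.

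For $\theta=1$, every ring is PR, although (\ref{flat}) fails and $Q_{p,p+1}\neq0$ for all $p$. The sum over signs in (\ref{PR3}) is therefore essential. For $\theta=-1$, every ring of even size is PR. No ring of odd size is, since the corresponding column of $\langle Q_{N-1}\rangle_N$ equals $2e_1$. Thus neither (d) nor (e) is equivalent to (a) when $\Delta$ is allowed to be singular.
\end{ex}

\begin{ex}[squares and rectangles]\label{ex:square}
Consider nearest neighbour interaction with $\nu=2$ and $n=2\kappa$, where $\kappa\geq3$. Take $A=0$, $E_{(1,0)}=[e_1,\ldots,e_n,0]$ and $E_{(0,1)}=I_n$, with the other two input matrices zero. Choose $\Delta$ as in Example~\ref{ex:powers} with $r=n$, its nonzero block belonging to the channel $(1,0)$. Choose $C$ so that
$$
\cA_z=z_1^{-1}\Big(e_\kappa e_{2\kappa}^{\rT}+\sum_{l<\kappa}e_{l+1}e_l^{\rT}\Big)+z_2^{-1}\sum_{\kappa\leq l<2\kappa}e_{l+1}e_l^{\rT}.
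$$
The only nonzero column of $Q_p$ is a basis vector multiplied by a monomial $z^{-j}$. As $p$ increases, $j$ runs through $(1,0),\ldots,(\kappa-1,0)$, and then through the points $(\kappa,l)+h(1,\kappa)$ with $0\leq l\leq\kappa$ and $h\geq0$. At all these points, $0<\kappa j_1-j_2\leq\kappa^2$. Hence, no integer greater than $\kappa^2$ divides both $j_1$ and $j_2$, and all squares of side greater than $\kappa^2=n^2/4$ are PR. The square of side $\kappa^2$ is not PR, since $l=0$ and $h=\kappa^2-\kappa$ give $j=\kappa^2(1,\kappa-1)$. As $\kappa^2>n=r_1=r_2$, property (b) fails.
\end{ex}

The last example shows that the rectangles in (a) cannot in general be replaced by cubes. When $\nu\geq2$ and $\Delta$ is singular, PR of all large cubes is a weaker property, whose size threshold can be quadratic in $n$. Lemma~\ref{lem:fixed} decides each individual cube, but we do not give a finite criterion for that weaker property. When $\nu=1$ or $\det\Delta\neq0$, the two properties coincide and are characterized by Theorems~\ref{th:main} and \ref{th:flat}.

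\begin{thebibliography}{99}
\bibitem{G} W.~J.~Gordon, Blending-function methods of bivariate and multivariate interpolation and approximation, \emph{SIAM J. Numer. Anal.}, vol.~8, 1971, pp.~158--177.
\bibitem{HP} R.~L.~Hudson and K.~R.~Parthasarathy, Quantum Ito's formula and stochastic evolutions, \emph{Commun. Math. Phys.}, vol.~93, 1984, pp.~301--323.
\bibitem{JNP} M.~R.~James, H.~I.~Nurdin and I.~R.~Petersen, $H^\infty$ control of linear quantum stochastic systems, \emph{IEEE Trans. Automat. Contr.}, vol.~53, 2008, pp.~1787--1803.
\bibitem{MA} W.~Maimaiti and A.~Andreanov, Non-Hermitian flatband generator in one dimension, arXiv:2008.00608, 2020.
\bibitem{N} M.~F.~Neuts, \emph{Matrix-Geometric Solutions in Stochastic Models}, Johns Hopkins University Press, Baltimore, 1981.
\bibitem{P} K.~R.~Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}, Birkh\"auser, Basel, 1992.
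\bibitem{SY} M.~Sabri and P.~Youssef, Flat bands of periodic graphs, arXiv:2304.06465, 2023.
\bibitem{SVP1} A.~Kh.~Sichani, I.~G.~Vladimirov and I.~R.~Petersen, Covariance dynamics and entanglement in translation invariant linear quantum stochastic networks, arXiv:1505.02286, 2015.
\bibitem{SVP2} A.~Kh.~Sichani, I.~G.~Vladimirov and I.~R.~Petersen, Decentralized coherent quantum control design for translation invariant linear quantum stochastic networks with direct coupling, arXiv:1509.02228, 2015.
\bibitem{VP14} I.~G.~Vladimirov and I.~R.~Petersen, Physical realizability and mean square performance of translation invariant networks of interacting linear quantum stochastic systems, arXiv:1401.3717, 2014.
\bibitem{VP22} I.~G.~Vladimirov and I.~R.~Petersen, Infinite-horizon risk-sensitive performance criteria for translation invariant networks of linear quantum stochastic systems, arXiv:2202.02261, 2022.
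\end{thebibliography}

\end{document}
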